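# A SHARP PHASE TRANSITION AND AN ACCELERATED INERTIAL SCHEME FOR SPLIT VARIATIONAL INCLUSION PROBLEMS WITH GAUSSIAN COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study split variational inclusion problems with a planted solution, in which two arbitrary maximal monotone operators are coupled by an independent $m\times d$ Gaussian matrix and $d/m$ is bounded. We assign each operator an effective dimension through its resolvent. These dimensions give a sharp threshold for dimension-free linear convergence of the method of Byrne et al. to the planted solution. If, at the resolvent parameter in use, they add up to at most $(1-\Delta)m$, that method can still need order $\Delta^{-2}\log(1/\varepsilon)$ iterations to reach relative accuracy $\varepsilon$. We prove that an inertial scheme with restarted anchoring needs only $O(\Delta^{-1}\log(1/\varepsilon))$, although neither operator has to be a subdifferential. This holds with high probability if the starting point is independent of the matrix, the second effective dimension stays a fixed fraction below $m$, and $m\ge C\Delta^{-3}\log(2/\Delta)\log(1/\varepsilon)$. For $\varepsilon\le\Delta\le 1/2$ and large $m$, no algorithm based on matrix–vector products achieves a better order on this class.

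**MSC:** 47H05, 47J25, 60B20, 65K15, 68Q25

**Keywords:** Split variational inclusion problem, Inertial method, Phase transition, Linear convergence, Gaussian matrix

## 1. Introduction

Consider $H_1=\mathbb R^d$, $H_2=\mathbb R^m$, maximal monotone operators $B_i:H_i\to2^{H_i}$, and a linear map $A:H_1\to H_2$. The *split variational inclusion problem* [21] is to

$$\text{find } x^*\in H_1 \text{ with } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$

With $J_\lambda^B=(I+\lambda B)^{-1}$, the basic method of Byrne et al. [7] reads

$$x_{n+1}=Tx_n,\qquad T=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big). \tag{1.2}$$

Many variants use the inertial step of Alvarez and Attouch [1]. In particular, Phairatchatniyom et al. [25] proved strong convergence of

$$w_n=(1-\beta_n)[x_n+\theta_n(x_n-x_{n-1})],\qquad x_{n+1}=Tw_n, \tag{1.3}$$

when $\beta_n\to0$, $\sum\beta_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n=o(\beta_n)$. They asked whether the modified inertial step improves performance, and addressed this by experiment. In all their tests $A$ is Gaussian. In their first example, with $m=1000$, a few dozen iterations per digit suffice even without inertia, although all three operators are badly conditioned. This suggests two questions.

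1. For which maximal monotone operators does Gaussian coupling give linear convergence at a rate independent of the dimension?
2. Can inertia provably improve that rate, and by how much?

We answer them in the following model. The entries of $A$ are independent $N(0,1/m)$, we have $d\le\rho m$ for a fixed $\rho\ge1$, and

$$B_1=M_1(\cdot-\bar x),\qquad B_2=M_2(\cdot-A\bar x),\qquad 0\in M_1(0),\quad 0\in M_2(0). \tag{1.4}$$

The planted solution $\bar x$ and the maximal monotone operators $M_i$ are deterministic and otherwise arbitrary. For $g_i\sim N(0,I/m)$ in $H_i$, put

$$\delta_i(\lambda,\sigma)=\frac1\sigma\,\mathbb E\big\langle g_i,J_\lambda^{M_i}(\sigma g_i)\big\rangle,\qquad \delta=\delta_1+\delta_2. \tag{1.5}$$

We call $m\delta_i$ the *effective dimension* of $M_i$ at scale $\sigma$. The first question is decided by whether $\delta$ lies below or above $1$ for large resolvent parameters (Corollary 3.4). When $\delta(\lambda,\cdot)\le1-\Delta$, Algorithm 1 lowers the cost per digit from order $\Delta^{-2}$ to order $\Delta^{-1}$, under the restrictions listed in the abstract (Theorem 3.6). This order is optimal (Theorem 3.7).

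For convex sets and functions, Gaussian phase transitions are well understood [2, 10, 13, 28]. Oymak, Recht and Soltanolkotabi [23] proved linear convergence of projected gradient methods down to the threshold. These arguments start from a convex set or an objective function. A general monotone operator has no objective function, and its zero set does not determine the speed (Example 5.2). The idea that a denoiser's response to Gaussian noise governs recovery is due to Donoho, Johnstone and Montanari [12]; see [22] for proximal maps.

For subdifferentials, acceleration can be deduced from an error bound by Nesterov's method. Without a potential, the closest result we know concerns approximate message passing. If $B_2$ is the normal cone of a point, the method of [19] and the state evolution of [5] give the order $\Delta^{-1}$ for a fixed number of iterations as $m\to\infty$. That method needs a correction computed from the divergence of the denoiser at each step; see [15, 27] for finite-sample theories. Theorem 3.6 needs no such correction, allows two general operators, and covers a number of iterations proportional to $m$.

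Section 2 collects the tools and Section 3 proves the main results. Sections 4 and 5 give applications and examples.

## 2. Preliminaries

A vector or matrix is called *Gaussian* if its entries are independent $N(0,1/m)$. The letters $c,C$ and the constants in $O(\cdot)$ are positive and depend only on $\rho$. Throughout, $0<\Delta\le1$ and $L=2+\sqrt\rho$. A Gaussian $q\times k$ matrix satisfies

$$\mathbb P\big(\|G\|>\sqrt{q/m}+\sqrt{k/m}+t\big)\le e^{-mt^2/2}. \tag{2.1}$$

In particular, $\|A\|\le L$ with probability at least $1-e^{-m/2}$.

A map $P$ is *firmly nonexpansive* if $\|Pr-Pv\|^2\le\langle Pr-Pv,r-v\rangle$ for all $r,v$. For maximal monotone $B$, both $J_\lambda^B$ and $I-J_\lambda^B$ have this property, and $\|x-J_\lambda^Bx\|/\lambda$ is nonincreasing in $\lambda$ [3]. Hence $0\le\delta_1\le\rho$ and $0\le\delta_2\le1$. Moreover, the residual

$$\mathcal R_\lambda(x)=\|x-J_\lambda^{B_1}x\|+\|Ax-J_\lambda^{B_2}Ax\|$$

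satisfies $\mathcal R_\Lambda\le(\Lambda/\lambda)\mathcal R_\lambda$ for $\Lambda\ge\lambda$.

**Definition 2.1.** A sequence $x_1,u_1,\dots,x_k,u_k$, with $x_i\in H_1$ and $u_i\in H_2$, is *adapted* if each term is a measurable function of the products $Ax_i$, $A^*u_i$ of the preceding terms.

**Lemma 2.2** (Gordon's inequality [13]; for this form see [28] and the appendix of [20]). *Let $X\subset H_1\times\mathbb R^l$ and $W\subset H_2\times\mathbb R^{l'}$ be nonempty and compact, and let $\psi$ be continuous on $X\times W$. Let $g\in H_1$ and $h\in H_2$ be independent Gaussian vectors. Taking minima over $(x,x')\in X$ and maxima over $(w,w')\in W$, we have for every $t$*

$$\mathbb P\big(\min\max\,[\langle w,Ax\rangle+\psi]\le t\big)\le2\,\mathbb P\big(\min\max\,[\|x\|\langle h,w\rangle+\|w\|\langle g,x\rangle+\psi]\le t\big).$$

*The same holds with the outer minimum over $W$ and the inner maximum over $X$.*

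**Lemma 2.3** ([16]). *Let $S$ be a nonexpansive map of a Hilbert space with $S0=0$, and let $w_{n+1}=\frac1{n+2}w_0+\frac{n+1}{n+2}Sw_n$. Then $\|w_n-Sw_n\|\le2\|w_0\|/(n+1)$.*

**Lemma 2.4.** *Let $P:\mathbb R^q\to\mathbb R^q$ be nonexpansive, with $P0=0$ and $q\le\rho m$. Put $\delta_P=\mathbb E\langle g,Pg\rangle$ for Gaussian $g$. Let $G$ be a Gaussian $q\times k$ matrix and $0<\eta\le1$. Each of the following holds with probability at least $1-Ce^{-c\eta^2m}$.*

1. *For fixed unit vectors $e,e'$, we have $|\langle Ge',P(Ge)\rangle-\delta_P\langle e,e'\rangle|\le\eta$.*
2. *If $k\log(2/\eta)\le c\eta^2m$, then $\|G\|\le L$ and $\|G^*P(Ge)-\delta_Pe\|\le\eta$ for all unit vectors $e$.*

*Proof.* Let $f(G)=\langle Ge',P(Ge)\rangle$. Since $G(I-ee^*)$ is independent of $Ge$, we have $\mathbb Ef=\delta_P\langle e,e'\rangle$. Also $\|\nabla f\|\le\|Ge\|+\|Ge'\|$ almost everywhere. The Maurey–Pisier inequality [26] and the chi-square moment generating function give

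$$\mathbb Ee^{t(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2t^2\|\nabla f\|^2/(8m)}\le e^{Ct^2/m}\qquad(|t|\le cm).$$

Chernoff's bound proves (1). When $\|G\|\le L$, the deviation in (1) is $C$-Lipschitz in $(e,e')$. A union bound over a net of $(C/\eta)^{2k}$ pairs, together with (2.1), proves (2). ∎

The next lemma is a form of the conditioning technique of Bolthausen [6] and Bayati and Montanari [4].

**Lemma 2.5.** *Let $(x_i,u_i)_{i\le k}$ be adapted, with $k\le\min\{d,m\}$. On an enlarged probability space there are Gaussian matrices $G_j:\mathbb R^k\to H_j$ and $Z:\mathbb R^k\to\mathbb R^k$, and random isometries $E_j:\mathbb R^k\to H_j$, such that $x_i\in\operatorname{ran}E_1$, $u_i\in\operatorname{ran}E_2$, and*

$$AE_1=G_2+E_2(G_1^*E_1-Z),\qquad A^*E_2=G_1+E_1(G_2^*E_2-Z^*). \tag{2.2}$$

*Proof.* Orthonormalize the $x_i$ and the $u_i$ successively to obtain the columns $e_i$ of $E_1$ and $f_i$ of $E_2$. If a term lies in the span of its predecessors, choose a new orthogonal unit vector measurably from the past.

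Reveal $Ae_1,A^*f_1,Ae_2,\dots$ in turn. Each step exposes one row or column of the unrevealed block of $A$, in a basis determined by the past. By induction, that block remains conditionally Gaussian. Take $Z$ independent of $A$ and set

$$h_i=Ae_i+\sum_{j<i}\big(Z_{ji}-\langle f_j,Ae_i\rangle\big)f_j,\qquad g_i=A^*f_i+\sum_{j\le i}\big(Z_{ij}-\langle f_i,Ae_j\rangle\big)e_j.$$

Here the components already known are replaced by fresh entries of $Z$. Thus each of $h_1,g_1,h_2,\dots$ is Gaussian given its predecessors. Let $G_1=[g_i]$ and $G_2=[h_i]$.

For all $i,j$, one of $\langle f_i,h_j\rangle$ and $\langle g_i,e_j\rangle$ equals $Z_{ij}$, and the other equals $\langle f_i,Ae_j\rangle$. Hence $E_2^*AE_1=E_2^*G_2+G_1^*E_1-Z$. Since $AE_1-G_2$ maps into $\operatorname{ran}E_2$ and $A^*E_2-G_1$ maps into $\operatorname{ran}E_1$, (2.2) follows. ∎

The following inequality takes over the role of an objective function.

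**Lemma 2.6.** *Let $P$ be firmly nonexpansive with $P0=0$. For all $r,v,v_0$ and $\omega\ge1$,*

$$\big\langle Pr-\omega P(v/\omega),\,v-v_0\big\rangle\le\tfrac14\|r-v_0\|^2+(\omega-1)\langle Pr,r-Pr\rangle. \tag{2.3}$$

*Consequently, for $\mu\ge1$,*

$$\delta_i\Big(\mu\lambda,\frac{2\mu}{\mu+1}\sigma\Big)\le\delta_i(\lambda,\sigma). \tag{2.4}$$

*Proof.* Put $x=Pr$, $p=r-x$, $j=P(v/\omega)$ and $j'=v/\omega-j$. Then

$$\langle x-\omega j,p-\omega j'\rangle+(\omega-1)\langle x,p\rangle=\omega\langle x-j,p-j'\rangle+\omega(\omega-1)\langle j,j'\rangle\ge0.$$

With $z=x-\omega j$, this reads

$$\langle z,v-v_0\rangle\le\langle z,r-v_0\rangle-\|z\|^2+(\omega-1)\langle x,p\rangle,$$

which implies (2.3).

For (2.4), let $\mu>1$, $\sigma'=2\mu\sigma/(\mu+1)$ and $x=J^{M_i}_{\mu\lambda}(\sigma'g)$. Apply (2.3) with $P=J_\lambda^{M_i}$, $r=x+(\sigma'g-x)/\mu$, $\omega=1$, $v=\sigma g$ and $v_0=\sigma'g/\mu$. Since $Pr=x$ and $\|x\|^2\le\sigma'\langle x,g\rangle$, we obtain

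$$\langle x-P(\sigma g),g\rangle\le\tfrac12(1-1/\mu)\langle x,g\rangle.$$

Thus $\langle x,g\rangle/\sigma'\le\langle P(\sigma g),g\rangle/\sigma$. Now take expectations. ∎

## 3. Main Results

We first state the proposed scheme. We then locate the phase transition and prove the accelerated rate.

---

**Algorithm 1** Inertial scheme with restarted anchoring for (1.1)

**Initialization:** Choose $\lambda,\gamma>0$, $\theta\in[\frac12,1)$, an integer $K\ge1$, and $z^{(0)}=(x^{(0)},0)\in H_1\times H_2$. Define $S(x,u)=(x^+,u^+)$ by

$$x^+=J_\lambda^{B_1}(x-\gamma A^*u),\qquad u^+=(I-J_\lambda^{B_2})\big(A(2x^+-x)+\theta u\big). \tag{3.1}$$

**Iterative Steps:** For $j=0,1,\dots$, set $z_0=z^{(j)}$ and proceed as follows.

**Step 1:** For $n=0,\dots,K-1$, with $\beta_n=1/(n+1)$, compute

$$w_n=\beta_nz^{(j)}+(1-\beta_n)z_n,\qquad z_{n+1}=Sw_n.$$

**Step 2:** Put $z^{(j+1)}=(x^{(j+1)},u^{(j+1)})=z_K$.

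---

**Remark 3.1.**

1. One evaluation of $S$ uses the same resolvent calls and matrix products as one step of (1.2). The variable $u$ carries past residuals with inertial factor $\theta$.
2. The ingredients are known. The map $S$ is a primal–dual step [9], which is a resolvent in a suitable metric [14]. Restarted anchoring is used in [18, 24]. The new element is the error bound of Proposition 3.5, which determines the speed.
3. The substitution $x\mapsto x-\bar x$ turns (1.2) and Algorithm 1 into the same methods for $M_1,M_2$. Until Theorem 3.7, the proofs therefore assume $\bar x=0$ and $B_i=M_i$. Replacing $M_i$ by $\sigma^{-1}M_i(\sigma\,\cdot)$ normalizes any given scale $\sigma$ to $1$.

**Theorem 3.2.** *Let $R,\Lambda>0$, let $N\ge1$ be an integer, and suppose that*

$$\delta(\Lambda,\sigma)\le1-\Delta\quad\text{for all }\sigma\in[2^{-N-3}R,R]. \tag{3.2}$$

*With probability at least $1-CNe^{-c\Delta^2m}$,*

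$$\mathcal R_\Lambda(x)\ge c\Delta\|x-\bar x\|\quad\text{whenever }2^{-N}R\le\|x-\bar x\|\le R. \tag{3.3}$$

*On this event, for all $0<\lambda\le\Lambda$, $0<\gamma\le\min\{1,\|A\|^{-2}\}$ and $\|x-\bar x\|\le R$,*

$$\|Tx-\bar x\|\le\max\{q\|x-\bar x\|,\,2^{-N}R\},\qquad q=1-c\gamma(\Delta\lambda/\Lambda)^2. \tag{3.4}$$

*Proof.* By a union bound over $\sigma=2^{-j}R/4$, $0\le j<N$, it suffices to treat one annulus $2\sigma\le\|x\|\le4\sigma$. Normalize $\sigma=1$. Put $P_1=J_\Lambda^{M_1}$, $P_2=I-J_\Lambda^{M_2}$ and $\ell=\delta_1+\Delta/2$, so that $\ell+\Delta/2\le1-\delta_2\le1$. Let $\eta$ be a sufficiently small constant multiple of $\Delta$, and define

$$X=\{x:2\le\|x\|\le4,\ \|x-P_1x\|\le\eta\},\qquad Y=\{y:\|y\|\le4L,\ \|P_2y\|\le\eta\}.$$

If $\|A\|\le L$ and $AX\cap Y=\emptyset$, then $\mathcal R_\Lambda>\eta$ on the annulus. We may assume $X\ne\emptyset$. Write $\|Ax-y\|=\max_{\|w\|=1}\langle w,Ax-y\rangle$. Lemma 2.2 and the symmetry of $g$ give

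$$\mathbb P(AX\cap Y\ne\emptyset)\le2\,\mathbb P(\phi\le0),\qquad\phi=\min_{X\times Y}\Big[\big\|y-\|x\|h\big\|-\langle g,x\rangle\Big].$$

By (2.1) and Lemma 2.4(1), outside an event of probability $Ce^{-c\Delta^2m}$,

$$\|g\|,\|h\|\le L,\qquad\langle g,P_1g\rangle\le\ell,\qquad\langle h,P_2h\rangle\ge\ell+\Delta/2-\eta.$$

Let $x\in X$, $y\in Y$ and $s=\|x\|$. Apply (2.3) to $P_1$ with $r=x$, $\omega=s/(2\sqrt\ell)$, $v=\omega g$ and $v_0=0$. After division by $\omega$,

$$\langle g,P_1x\rangle\le\omega\ell+\frac{s^2}{4\omega}+4\eta.$$

Hence $\langle g,x\rangle\le s\sqrt\ell+C\eta$. Next apply (2.3) to $P_2$ with $r=y$, $\omega=s/2$, $v=\omega h$ and $v_0=sh$. This gives

$$\|y-sh\|^2\ge s^2\langle h,P_2h\rangle-C\eta\ge s^2(\ell+\Delta/4).$$

Therefore $\phi\ge2\big(\sqrt{\ell+\Delta/4}-\sqrt\ell\big)-C\eta\ge\Delta/4-C\eta>0$, which proves (3.3).

Now let $F_i=I-J_\lambda^{M_i}$ and $w=x-\gamma A^*F_2Ax$. Firm nonexpansiveness gives

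$$\|Tx\|^2\le\|w\|^2-\|F_1w\|^2\le\|x\|^2-\gamma\|F_2Ax\|^2-\|F_1w\|^2.$$

Also $\|w-x\|\le\|F_2Ax\|$, so $\mathcal R_\lambda(x)\le\|F_1w\|+2\|F_2Ax\|$. Thus

$$\|Tx\|^2\le\|x\|^2-\tfrac\gamma5\mathcal R_\lambda(x)^2,\qquad\|Tx-x\|\le\mathcal R_\lambda(x). \tag{3.5}$$

Together with (3.3) and $\mathcal R_\lambda\ge(\lambda/\Lambda)\mathcal R_\Lambda$, this proves (3.4). ∎

**Theorem 3.3.** *Suppose that $\delta(\Lambda,\sigma)\ge1+\Delta$. With probability at least $1-Ce^{-c\Delta^2m}$, there is a point $x$ such that*

$$\|x-\bar x\|=\frac{\Delta\sigma}{4L^2}\qquad\text{and}\qquad\mathcal R_\lambda(x)\le3L\sigma\sqrt{\lambda/\Lambda}\quad\text{for all }\lambda>0.$$

*Proof.* Normalize $\sigma=1$. Let $D_i$ be the convex hull of $\{J_\Lambda^{M_i}v:\|v\|\le L\}$. This set is compact and contains $0$.

Each generator $j$ has $\|j\|\le L$ and an element $j'\in M_ij$ with $\|j'\|\le L/\Lambda$. For $x\in D_i$ and $x'=J_\lambda^{M_i}x$, monotonicity gives

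$$\langle x-x',j-x'\rangle\le\lambda\langle j',j-x'\rangle\le2L^2\lambda/\Lambda.$$

Averaging over generators that represent $x$ yields $\|x-x'\|^2\le2L^2\lambda/\Lambda$. So the residual bound holds throughout the convex set $D=D_1\cap A^{-1}D_2$. Since $0\in D$, it remains to find a point of $D$ of norm at least $\Delta/(4L^2)$.

Let $g_0\in H_1$ be an independent Gaussian vector and set

$$\Phi_t=\min_{\|w\|\le t}\ \max_{(x,y)\in D_1\times D_2}\big[\langle g_0,x\rangle+\langle w,Ax-y\rangle\big].$$

By the minimax theorem and compactness, $\Phi_t\downarrow\max_{x\in D}\langle g_0,x\rangle$ as $t\to\infty$. Apply Lemma 2.2 conditionally on $g_0$. For every $t$, the comparison value is at least $\langle g_0,x\rangle$ whenever $(x,y)\in D_1\times D_2$ satisfies

$$\big\|\,\|x\|h-y\big\|\le\langle g,x\rangle. \tag{3.6}$$

Note that $\delta_1\ge1-\delta_2+\Delta\ge\Delta$. Put

$$\eta=\Delta/8,\qquad\zeta=\sqrt{\Delta/(4\delta_1)},\qquad g'=\sqrt{1-\zeta^2}\,g+\zeta g_0,\qquad j=J_\Lambda^{M_1}g'.$$

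Use (2.1), Lemma 2.4(1) and firm nonexpansiveness. Outside an event of probability $Ce^{-c\Delta^2m}$, the vectors $g',g_0,h$ have norm at most $L$, and

$$\|j\|^2\le\delta_1+\eta,\qquad\|h-J_\Lambda^{M_2}h\|^2\le\delta_1-\Delta+\eta,$$

$$\langle g,j\rangle\ge(1-\zeta^2)\delta_1-\eta=\delta_1-\tfrac38\Delta,\qquad\langle g_0,j\rangle\ge\zeta\delta_1-\eta\ge\tfrac38\Delta.$$

By the arithmetic–geometric mean inequality, $\|j\|\,\|h-J_\Lambda^{M_2}h\|\le\delta_1-\frac38\Delta$. Hence $x=j/L\in D_1$ and $y=\|x\|J_\Lambda^{M_2}h\in D_2$ satisfy (3.6).

It follows that $\max_D\langle g_0,\cdot\rangle\ge\Delta/(4L)$ and $\|g_0\|\le L$ with the asserted probability. This gives the required point. ∎

Consider now a sequence of problems (1.4), indexed by $m$, with $d\le\rho m$. Fix $\lambda>0$ and $0<\gamma\le L^{-2}$. Let $n_m(r)$ be the least $n$, possibly infinite, for which $T^n$ maps the closed ball of radius $r$ about $\bar x$ into the closed ball of radius $r/2$. Put

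$$\delta_*=\inf_{\Lambda\ge\lambda}\ \limsup_{m\to\infty}\ \sup_{\sigma>0}\ \delta(\Lambda,\sigma).$$

**Corollary 3.4** (Phase transition).

1. *If $\delta_*<1$, there is an $n$ with $\sup_{r>0}\mathbb P(n_m(r)>n)\to0$.*
2. *If $\delta_*>1$, then $\limsup_m\sup_{r>0}\mathbb P(n_m(r)>n)=1$ for every $n$.*

*Proof.* Part (1) is Theorem 3.2 with $N=1$. For (2), fix $\Delta<\delta_*-1$ and take $\Lambda\ge\lambda$ with $3nL\sqrt{\lambda/\Lambda}<\Delta/(8L^2)$. For infinitely many $m$, Theorem 3.3 applies at some scale. When $\|A\|\le L$, the map $T$ is nonexpansive. By (3.5), the point from Theorem 3.3 then satisfies $\|T^ix-x\|\le n\mathcal R_\lambda(x)<\|x\|/2$ for all $i\le n$. ∎

Part (2) concerns convergence to $\bar x$. If (1.1) has other solutions, it says nothing about convergence to those.

For acceleration we need more than (3.3). That bound prevents the residuals $p$ and $u$ of the two inclusions from both being much smaller than $\Delta$. The next result shows that, along an algorithm, they cannot even cancel to that precision, provided $u$ stays below a constant *independent of $\Delta$*.

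**Proposition 3.5.** *Let $\gamma=1/(4L^2)$, $\delta(\lambda,\sigma)\le1-\Delta$ and $\delta_2(\lambda,\sigma)\le1-1/\rho$. Let $(x_i,u_i)_{i\le k}$ be adapted, with $k\le d$ and $k\log(2/\Delta)\le c\Delta^2m$. With probability at least $1-Ce^{-c\Delta^2m}$,*

$$\|p+\gamma A^*u\|+\|y-Ax\|\ge c\Delta\sigma \tag{3.7}$$

*for all $x\in\operatorname{span}\{x_i\}$, $u\in\operatorname{span}\{u_i\}$, $p$ and $y$ such that*

$$p\in\lambda M_1x,\qquad u\in\lambda M_2y,\qquad6\sigma\le\|x\|\le32\sigma,\qquad\|u\|\le\frac{\sigma}{2\rho L}.$$

*Proof.* Normalize $\lambda=\sigma=1$. Put

$$\ell=1-\delta_2-\frac\Delta2,\qquad\mu=\frac1{\gamma\ell},\qquad\sigma_1=\frac{2\mu}{\mu+1}\le2,\qquad\sigma_2=1.$$

Since $\Delta\le1-\delta_2$, we have $1/(2\rho)\le\ell\le1$, and so $1\le\mu\le C$. Let $P_1=J_\mu^{M_1}$ and $P_2=I-J_1^{M_2}$. Let $\kappa_i$ be the constant $\delta_P$ of Lemma 2.4 for $P=\sigma_i^{-1}P_i(\sigma_i\,\cdot)$. By (2.4),

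$$\kappa_1\le\delta_1\le\ell,\qquad\kappa_2=\ell+\Delta/2.$$

Let $\eta$ be a sufficiently small constant multiple of $\Delta$, and take $G_i,E_i,Z$ from Lemma 2.5. With the stated probability, $\|A\|\le L$, $\|Z\|\le\eta$, and the conclusion of Lemma 2.4(2) holds for both maps with their respective matrices $G_i$.

On this event, use (2.3) with $v=G_i\xi$, $v_0=G_i\xi_0$ and $\omega=\|\xi\|/\sigma_i$. If $\sigma_i\le\|\xi\|=O(1)$, $\|\xi_0\|=O(1)$ and $\langle P_ir,r-P_ir\rangle=O(\eta)$, we obtain

$$\langle G_i^*P_ir-\kappa_i\xi,\ \xi-\xi_0\rangle\le\tfrac14\|r-G_i\xi_0\|^2+O(\eta). \tag{3.8}$$

This is uniform in $\xi$ and $\xi_0$, so they may depend on $A$.

Suppose that the left side of (3.7) is at most $\eta$. Then

$$\langle p,x\rangle+\gamma\langle u,y\rangle=\langle p+\gamma A^*u,x\rangle+\gamma\langle u,y-Ax\rangle=O(\eta).$$

Both terms on the left are nonnegative, so each is $O(\eta)$. Set

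$$\hat x=E_1^*x,\qquad\hat u=E_2^*u,\qquad a=G_1^*x,\qquad b=G_2^*u.$$

These vectors are $O(1)$, and $\|\hat x\|\ge6$, $\|\hat u\|\le\ell/3$, $\|b\|\le\ell$. The points $r_1=x+\mu p$ and $r_2=y+u$ satisfy $P_1r_1=x$ and $P_2r_2=u$. By (2.2),

$$r_1=-G_1\hat u/\ell+E_1(\hat x-b/\ell)+O(\eta),\qquad r_2=G_2\hat x+E_2(a+\hat u)+O(\eta).$$

First apply (3.8) with $i=2$, $r=r_2$, $\xi_0=\hat x$ and $\xi=(\hat x+b/\ell)/2$, which has norm at least $5/2$. Expanding and multiplying by $4$ gives

$$\ell\|\hat x-b/\ell\|^2+\frac\Delta2\big(\|\hat x\|^2-\|b/\ell\|^2\big)\le\|a+\hat u\|^2+O(\eta). \tag{3.9}$$

The second term on the left is at least $17\Delta$ and absorbs the error. Hence $\|a+\hat u\|\ge5\sqrt\ell\ge5\ell$. It follows that $\|a-\hat u\|\ge4\ell$ and $\|a\|\ge\|\hat u\|$.

We may therefore apply (3.8) with $i=1$, $r=r_1$, $\xi_0=-\hat u/\ell$ and $\xi=(a-\hat u)/(2\ell)$, which has norm at least $2$. Multiplying by $4\ell$ gives

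$$\|a+\hat u\|^2+\Big(1-\frac{\kappa_1}\ell\Big)\big(\|a\|^2-\|\hat u\|^2\big)\le\ell\|\hat x-b/\ell\|^2+O(\eta). \tag{3.10}$$

The second term on the left is nonnegative. When (3.9) and (3.10) are added, the leading squares cancel and leave $17\Delta\le O(\eta)$. This contradicts the choice of $\eta$. ∎

**Theorem 3.6** (Acceleration). *There are constants $C_0,C,c$, depending only on $\rho$, with the following property. Assume (3.2) with $\Lambda=\lambda$, and assume $\delta_2(\lambda,\sigma)\le1-1/\rho$ on the same range of scales. Let $x^{(0)}$ be independent of $A$, with $\|x^{(0)}-\bar x\|\le R$, and let*

$$m\ge CN\Delta^{-3}\log(2/\Delta).$$

*Run Algorithm 1 with*

$$\gamma=\frac1{4L^2},\qquad\theta=1-\frac\Delta2,\qquad K=\lceil C_0/\Delta\rceil.$$

*Then, with probability at least $1-Ce^{-c\Delta^2m}$,*

$$\|x^{(j)}-\bar x\|\le2^{1-j}R\qquad(0\le j\le N).$$

*Proof.* Condition on $x^{(0)}$. We may assume $d\ge m$. Otherwise, append independent Gaussian columns to $A$ and replace $M_1$ by its product with the normal cone of $\{0\}$. This does not change $\delta$, and it only appends zeros to the iterates.

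The starting pair and the $NK$ outputs of $S$ form an adapted sequence, because each $w_n$ is a fixed linear combination of earlier pairs. Apply Proposition 3.5 at the scales $2^{-j}R/16$, $0\le j<N$. The lower bound on $m$ ensures its hypothesis and absorbs the factor $N$ in the union bound. We also assume $\|A\|\le L$.

Define

$$V(x,u)=(x-\gamma A^*u,\ \gamma\theta u-\gamma Ax),\qquad\|z\|_V^2=\langle Vz,z\rangle.$$

Since $2\sqrt\gamma\|A\|\le1$ and $\frac12\le\theta<1$, every $z=(x,u)$ satisfies

$$\tfrac12\max\{\|x\|,\sqrt\gamma\|u\|\}\le\|z\|_V\le\|x\|+\sqrt\gamma\|u\|. \tag{3.11}$$

By (3.1), if $Sw=(x,u)$, there are $p\in\lambda M_1x$ and $y$ with $u\in\lambda M_2y$ such that

$$V(w-Sw)=\Big(p+\gamma A^*u,\ \gamma\big(y-Ax+\tfrac\Delta2u\big)\Big). \tag{3.12}$$

The right side is a monotone operator of $(x,u)$, since the terms containing $A$ form a skew map. Hence $S$ is firmly nonexpansive for $\|\cdot\|_V$. Also $S0=0$.

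We show by induction that $\|z^{(j)}\|_V\le2^{-j}R$. This is clear for $j=0$. Assume it for some $j<N$, and put $r=2^{-j}R$, $\sigma=r/16$, $w=w_{K-1}$ and $z^{(j+1)}=Sw=(x,u)$. Nonexpansiveness and Lemma 2.3 give

$$\|Sw\|_V\le r,\qquad\|w-Sw\|_V\le2r/K.$$

Pair (3.12) with $(x,u)$ and use $\langle p,x\rangle\ge0$ and $\langle y,u\rangle\ge0$. We get $\frac12\gamma\Delta\|u\|^2\le2r^2/K$. Substituting this back into (3.12), and taking $C_0\ge1$, we find

$$\|u\|\le\frac{C\sigma}{\sqrt{C_0}},\qquad\|p+\gamma A^*u\|+\|y-Ax\|\le\frac{C\Delta\sigma}{\sqrt{C_0}},$$

where $C$ does not depend on $C_0$.

Fix $C_0$ so large that $\|u\|\le\sigma/(2\rho L)$ and (3.7) fails. By (3.11), $\|x\|\le32\sigma$. Proposition 3.5 therefore forces $\|x\|<6\sigma$. Hence $\|z^{(j+1)}\|_V\le7\sigma\le r/2$, which completes the induction. The conclusion follows from (3.11). ∎

The final theorem shows that this order is optimal and that (1.2) does not attain it. Lower bounds of this kind for Gaussian regression go back to [8]; see [11] for worst-case linear systems. We give a direct proof covering all adaptive algorithms.

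**Theorem 3.7.** *Let $\Delta\le1/2$, $d=\lfloor(1-\Delta)m\rfloor$ and $M_1=0$, and let $M_2$ be the normal cone of $\{0\}$. Thus $\delta\le1-\Delta$ and $\delta_2=0$. Let $\bar x$ be uniform on the unit sphere and independent of $A$. Fix $k$, and let $o(1)$ denote convergence to zero in probability as $m\to\infty$.*

1. *Any randomized algorithm that uses the resolvents freely, and at most $k$ products with each of $A$ and $A^*$, returns a point $x$ with $\|x-\bar x\|^2\ge\Delta(1-\Delta)^k-o(1)$.*
2. *For $x_0=0$ and fixed $\gamma\in(0,1]$, method (1.2) satisfies $\|x_k-\bar x\|^2\ge\frac\Delta{19}(1-3\Delta^2)^{2k}-o(1)$.*

*Proof.* (1) The resolvents reveal only $A\bar x$. Condition on the internal randomness of the algorithm. At any stage, let $\mathcal U$ be the span of the vectors submitted to $A^*$. Let $\mathcal X$ be the span of $A^*\mathcal U$ and the vectors submitted to $A$. Reveal $A|_{\mathcal X}$ at no cost. Put

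$$r=P_{\mathcal X^\perp}\bar x,\qquad\psi=r/\|r\|^2.$$

Initially $\|\psi\|=1$ and $\|A\psi\|=1+o(1)$. The estimates below keep $\psi$ bounded in probability.

The law of $(A,\bar x)$ is invariant under $(A,\bar x)\mapsto(AO^*,O\bar x)$ for orthogonal $O$. The revealed data are unchanged if $O$ fixes $\mathcal X$ pointwise. Given these data, the direction of $r$ is therefore uniform in $\mathcal X^\perp$. Hence adjoining to $\mathcal X$ a vector chosen by the algorithm changes $\psi$ and $A\psi$ by $o(1)$. We treat the output as one such vector.

Now consider a query $A^*u$, where we may take $u$ to be a unit vector orthogonal to $\mathcal U$. Let $g$ be the projection of $A^*u$ onto $(\mathcal X+\mathbb R\bar x)^\perp$. Condition also on $\bar x$. As in Lemma 2.5,

$$\|g\|^2=1-\Delta+o(1),\qquad Ag=\|g\|^2u+\|g\|h,$$

where $h$ is a fresh Gaussian vector projected onto $(\mathcal U+\mathbb Ru)^\perp$.

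Put $t=\langle u,A\psi\rangle$. The vector $\psi^+=\psi-tg/\|g\|^2$ is orthogonal to the enlarged space $\mathcal X^+$, lies in $\mathcal X^++\mathbb R\bar x$, and satisfies $\langle\psi^+,\bar x\rangle=1$. It is therefore the new value of $\psi$. Since $t^2\le\|A\psi\|^2$,

$$\|\psi^+\|^2\le\|\psi\|^2+\frac{\|A\psi\|^2}{1-\Delta}+o(1),$$

$$\|A\psi^+\|^2=\|A\psi\|^2-t^2+\frac{t^2}{1-\Delta}+o(1)\le\frac{\|A\psi\|^2}{1-\Delta}+o(1).$$

At the end,

$$\|\psi\|^2\le\sum_{i=0}^k(1-\Delta)^{-i}+o(1)\le\Delta^{-1}(1-\Delta)^{-k}+o(1).$$

Since $\|x-\bar x\|\ge1/\|\psi\|$, this proves (1).

(2) Here $x_k-\bar x=-(I-\gamma A^*A)^k\bar x$. Its squared norm converges in probability to the integral of $(1-\gamma t)^{2k}$ against the Marchenko–Pastur density

$$\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi(1-\Delta)t},\qquad t_\pm=(1\pm\sqrt{1-\Delta})^2.$$

Since $t_-\le\Delta^2$, this density is at least $1/(6\pi\Delta)$ on $[2\Delta^2,3\Delta^2]$. Integrating over that interval proves (2). ∎

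For $\varepsilon\le\Delta$ and large $m$, part (1) shows that accuracy $\varepsilon$ requires $k\ge\log(1/\varepsilon)/(2\Delta)$. This matches Theorem 3.6 up to a constant factor.

## 4. Applications

### 4.1. Split Feasibility Problem

Let $D\ni\bar x$ and $Q_0\ni0$ be fixed closed convex sets. We seek $x\in D$ with $Ax\in A\bar x+Q_0$. The resolvents are now metric projections. Let $s_1$ and $s_2$ be the statistical dimensions [2] of the tangent cones of $D$ at $\bar x$ and of $Q_0$ at $0$. For a cone $\mathcal K$, this dimension is $m\,\mathbb E\|P_{\mathcal K}g\|^2$.

**Theorem 4.1.** *If $s_1+s_2\le(1-\Delta)m$, then (3.2) holds for all $\Lambda,R,N$. If also $s_2\le(1-1/\rho)m$, both assumptions on $\delta$ in Theorem 3.6 hold.*

*Proof.* The functions $\delta_i$ do not depend on $\lambda$, so (2.4) shows that they are nonincreasing in $\sigma$. As $\sigma\downarrow0$, the rescaled projections converge to the projections onto the tangent cones. Dominated convergence gives $\sup_\sigma\delta_i=s_i/m$. ∎

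For $Q_0=\{0\}$, this recovers the threshold of [2, 23].

### 4.2. Signal Recovery with a Denoiser

Let $\mathcal D$ be a firmly nonexpansive denoiser with $\mathcal D\bar x=\bar x$. It need not be a proximal map. Suppose we observe $A\bar x+e$, where $e$ is fixed and $\|e\|\le\nu$. By Minty's theorem, $\mathcal D=J_1^{B_1}$ for a maximal monotone $B_1$. Let $B_2$ be the normal cone of the ball of radius $\nu$ about the observation. Earlier guarantees for such methods assume a restricted eigenvalue condition [17]. Here a count of measurements suffices.

**Theorem 4.2.** *Let $\rho\ge2$, $\lambda=\Lambda=1$ and $2^{-N}R\ge16\nu/\Delta$. Suppose that*

$$\mathbb E\,(\operatorname{div}\mathcal D)(\bar x+\sigma g)\le(1-2\Delta)m\qquad(0<\sigma\le R).$$

*Then the assumptions on $\delta$ in Theorems 3.2 and 3.6 hold.*

*Proof.* Gaussian integration by parts gives $0\le\delta_1\le1-2\Delta$. The values of $J_1^{M_2}$ have norm at most $2\nu$. Hence $\delta_2\le2\nu/\sigma\le\Delta\le\frac12$ on the relevant scales. ∎

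## 5. Examples

The following examples are analytic; no computations are reported.

**Example 5.1.** In [25, Example 5.1], $d=m$, $\bar x=0$, $\lambda=1$ and $B_i=A_i^*A_i$. The square matrices $A_i$ are independent and have standard normal entries. The normalization of $A$ is absorbed by the step size. Conditionally on the $A_i$,

$$\delta_i=\frac1m\operatorname{tr}(I+A_i^*A_i)^{-1},$$

which tends to $0$ in probability by the Marchenko–Pastur law. The problem thus lies far below the threshold, and Theorem 3.2 gives a dimension-free linear rate without inertia.

For scheme (1.3), as long as $\|w_n-\bar x\|\le R$, inequality (3.4) gives

$$\|x_{n+1}-\bar x\|\le\max\Big\{2^{-N}R,\ q\big[(1-\beta_n)\|x_n-\bar x\|+\epsilon_n+\beta_n\|\bar x\|\big]\Big\}.$$

When $\bar x=0$, the factor $1-\beta_n$ adds contraction, consistently with the gains reported in [25]. When $\bar x\ne0$, it also contributes the bias term $\beta_n\|\bar x\|$.

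**Example 5.2.** Let $d=m$ be even, and let $M_1=M_2$ be block diagonal with blocks

$$\begin{pmatrix}0&-\omega_j\\ \omega_j&0\end{pmatrix}.$$

Take $\omega_j=1/m$ for a fraction of the blocks tending to $f$, and $\omega_j=1$ for the others. Both zero sets are $\{0\}$, and $\langle M_ix,x\rangle=0$ for all $x$. Neither of these facts depends on $f$. However,

$$\delta(\Lambda,\sigma)\longrightarrow2f+\frac{2(1-f)}{1+\Lambda^2},\qquad\text{so}\qquad\delta_*=2f.$$

By Corollary 3.4, dimension-free linear convergence to the unique solution holds for $f<1/2$ and fails for $f>1/2$.

## 6. Conclusion

For planted problems with Gaussian coupling, one sum of effective dimensions decides whether the classical method converges to the planted solution at a dimension-free linear rate. Below the threshold, and under the hypotheses of Theorem 3.6, inertia with restarted anchoring gives a quadratic improvement of optimal order without any potential function. We have not treated the critical case $\delta_*=1$ or non-Gaussian matrices. We also do not know whether the accelerated rate holds for starting points that depend on $A$, or for accuracies beyond the range of Theorem 3.6.
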